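# Robust Slope Estimation with Many Categorical Controls is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least Trimmed Squares (LTS) can estimate the slope on a continuous regressor with bounded error when almost half of the observations are outliers, even if the controls are categorical. We show that, under a standard hardness assumption for noisy parity equations, no polynomial time estimator has such a guarantee for any positive share of outliers. For every share $0<\pi<1/2$ and every power $C$ we give a factorial model with $p$ dummies, $n\ge p^C$ i.i.d. observations, a normal regressor and normal errors. In this model LTS is bounded, while the worst-case error of each polynomial time estimator exceeds every power of $n$. The gap closes at the sample size exponent where exact matching becomes possible. A gap also arises with only three additive controls. Under subexponential hardness of learning with errors, a vanishing share of outliers is enough. For statistical query estimators we prove a lower bound that needs no hardness assumption.

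## 1 Introduction

Empirical regressions often have one coefficient of interest and a long list of categorical controls. If some observations are outliers, a natural estimator is Least Trimmed Squares (LTS), which fits the $h$ observations that can be fitted best (Rousseeuw, 1984). Hao and Nielsen (2026) showed that its robustness should be assessed one coefficient at a time. Coefficients on rare categories are fragile. Yet the coefficient on a continuous regressor stays bounded for any share of outliers below one half, whichever categorical controls are present.

This guarantee concerns the exact minimiser of the LTS criterion. Resampling algorithms need not inherit the properties of that minimiser (Hawkins and Olive, 2002), and they have particular trouble with dummies. Several procedures have therefore been designed for categorical covariates (Hubert and Rousseeuw, 1997; Maronna and Yohai, 2000; Koller and Stahel, 2017). We ask whether *any* estimator computable in polynomial time can deliver the guarantee when the number of categories grows.

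We find that none can, assuming that noisy parity equations are hard to tell from random ones. The failure occurs in a simple experiment. There are $d$ independent categorical covariates with $N$ levels each, and the controls are their interactions up to order $D$. The regressor of interest and the errors are independent standard normal. Outliers affect only the response, and only in a fixed share $\pi<1/2$ of the cells.

For each $\pi>0$, our main result applies when $d$ is a large constant, $D<d/2$, and $D$ exceeds $\sqrt d$ by logarithmic factors. Let $n=N^a$. Then LTS is bounded as soon as $a>D$. If $a<d/2$, every polynomial time estimator can be made to err by more than any power of $n$. If $a>d/2$, some cells contain two observations, and a median of within-cell slopes is bounded. Thus the computational threshold is that of a method which makes no use of the model for the controls. Since $D/d$ can be arbitrarily small, the failure persists with $n$ equal to any fixed power of the number of parameters.

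We give three further results.

*First*, under the same assumption, interactions are not needed for a gap. With three independent additive factors and $1<a<3/2$, polynomial time estimators fail at any share above $1/3$. For other designs with three additive factors, where the number of levels is proportional to $n$, they fail at an arbitrarily small fraction of the share that LTS tolerates.

*Second*, if learning with errors is subexponentially hard, they fail in models with growing $d$ where the share of outliers vanishes and LTS is consistent.

*Third*, estimators that see the data only through approximate averages fail unconditionally, unless the averages are very numerous or very precise.

Earlier hardness results are of two kinds. Results for worst-case inputs show that particular fitting problems are hard (Amaldi and Kann, 1995; Bernholt, 2006; Hardt and Moitra, 2013). They leave room for another estimator to succeed on data from a statistical model. Results for normal covariates concern either the size of a bounded error or samples at most quadratic in the dimension (Diakonikolas et al., 2019, 2026; Adil et al., 2026). On the positive side, polynomial time estimators exist under certifiable moment conditions on the covariates (Klivans et al., 2018; Bakshi and Prasad, 2021), or when outliers occur independently of the covariates (Chen et al., 2021). Our results show that conditions of this sort cannot all be dropped, although LTS needs none of them.

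The proofs build on ideas from the hardness of classification. Daniely (2016) used the fact that a parity agrees with a low degree polynomial on most inputs; see also Alman and Williams (2017). Diakonikolas et al. (2022) and Tiegel (2023) combined polynomial features with lattice problems. To make a slope unbounded, we need a real response whose ratio of signal to noise diverges while the order of interaction and the share of outliers stay fixed. We obtain it by showing that a regression recorded modulo a large number is an ordinary regression with few outliers.

Section 2 sets out the model and the guarantee for LTS. Section 3 describes the construction, and Section 4 states the hardness results. Section 5 concludes. Proofs are in the appendix.

## 2 Model and estimators

### 2.1 A sequence of data generating processes

Observation $i$ consists of a response $y_i$, a scalar regressor $x_i$, and a *cell* $g_i\in\{1,\dots,N\}^d$ listing the levels of $d$ categorical covariates. For a cell $g$ and $S\subseteq\{1,\dots,d\}$, write $g_S=(g_k)_{k\in S}$. The model with interactions up to order $D\le d$ is the linear space

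$$\mathcal F_D=\Big\{f:\ f(g)=\sum_{|S|=D}\alpha_S(g_S)\Big\},$$

where the functions $\alpha_S$ are unrestricted. Equivalently, there are $K=\binom dD$ sets of additive fixed effects, coded by $p=KN^D$ dummies. The *share* of a set of cells is its size divided by $N^d$.

**Definition 1.** The class $\mathcal P(\pi)$ consists of the following processes. The $g_i$ are uniform, the $x_i$ and $\varepsilon_i$ are standard normal, and all are independent. For some $\beta\in\mathbb R$, some $f\in\mathcal F_D$, a set $B$ of cells with share at most $\pi$, and a measurable function $\psi$,

$$y_i=\begin{cases}\beta x_i+f(g_i)+\varepsilon_i & \text{if } g_i\notin B,\\ \psi(g_i,x_i,\varepsilon_i)&\text{if } g_i\in B.\end{cases}\tag{1}$$

The observations are i.i.d. and the covariates are never corrupted. Lower bounds for this class therefore extend to stronger forms of contamination.

All quantities may vary with $n$ unless they are said to be fixed. An estimator $\hat\beta$ is *bounded* over $\mathcal P(\pi)$ if

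$$\lim_{b\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(\pi)}P(|\hat\beta-\beta|>b)=0.$$

It *fails at scale* $b_n$ if

$$\lim_{n\to\infty}\inf_{P\in\mathcal P(\pi)}P(|\hat\beta-\beta|\le b_n)=0.$$

### 2.2 LTS estimator

Let $w_i$ be the vector of controls. LTS minimises over $(\beta,\alpha)$ the sum of the $h$ smallest values of $(y_i-\beta x_i-w_i'\alpha)^2$. For $A\ge1$, call a fit *$A$-approximate* if its criterion is at most $A$ times the minimum.

Hao and Nielsen (2026, Example 3.7) treat a fixed number of controls. We need the following version for a growing number.

**Theorem 1.** *Let the $x_i,\varepsilon_i$ be independent standard normal, and independent of a matrix of controls with rank at most $r$. Suppose $y_i=\beta x_i+w_i'\alpha+\varepsilon_i$ on a set $\zeta_\circ$ of at least $h_\circ\ge h$ observations. The set $\zeta_\circ$ and the other responses may depend on all the variables.*

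*(i) Suppose $h+h_\circ-n\ge r+\tau n$ for a fixed $\tau>0$. There is a constant $C_\tau$ such that, with probability tending to one, every $A$-approximate fit has $|\hat\beta-\beta|\le C_\tau\sqrt A$.*

*(ii) If $r=o(n)$ and $n-h=o(n)$, then the LTS slope is consistent.*

*Both statements are uniform in the controls, the parameters and the contamination.*

In particular, if $p=o(n)$ then LTS with $h=\lceil n/2\rceil$ is bounded over $\mathcal P(\pi)$ for each fixed $\pi<1/2$.

### 2.3 Polynomial time estimators

A *polynomial time estimator* is a possibly randomised algorithm whose running time is polynomial in the length of its input. It may know $d$, $N$, $D$, $\pi$ and the error variance, and it need not be equivariant. Real data are rounded to polynomially many binary digits. We suppress the rounding, since the continuous variables in our reductions can be simulated to that precision with exponentially small error in total variation.

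The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. Two sequences of distributions are *indistinguishable* if every polynomial time test has advantage tending to zero.

Some hardness assumption is unavoidable in what follows, because LTS is computable in polynomial time if $\mathrm P=\mathrm{NP}$.

## 3 Wrapped responses

Write $\langle t\rangle=t-\lfloor t\rfloor$ for the fractional part. Take *phases* $\theta_k:\{1,\dots,N\}\to[0,1)$ and let $\Theta(g)=\sum_{k=1}^d\theta_k(g_k)$. For a large number $M$, consider the response

$$y_i=M\big\langle\Theta(g_i)+(\beta x_i+\varepsilon_i)/M\big\rangle.\tag{2}$$

This is an additive regression recorded modulo $M$. A uniform variable on a circle remains uniform after a shift. Hence, if $\langle\Theta(g_i)+\varepsilon_i/M\rangle$ looks uniform to an algorithm, the data tell that algorithm nothing about $\beta$.

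On the other hand, $y_i=\beta x_i+M\langle\Theta(g_i)\rangle+\varepsilon_i$ unless $\langle\Theta(g_i)\rangle$ is near $0$ or $1$. So (2) has the form (1) if $\langle\Theta\rangle$ agrees exactly with an element of $\mathcal F_D$ on most cells.

**Example 3.1** (Three additive factors). Let $d=3$ and let the phases be evenly spread over $[0,1)$. A sum of three independent uniform variables lies in $[1,2)$ with probability $2/3$. Thus $\langle\Theta\rangle$ equals the additive function $\Theta-1$ on about two thirds of the cells. The other cells hold the outliers.

With more covariates, the share of outliers can be made small by allowing interactions of relatively low order. For $0<\pi<1$ define

$$J=\lceil\log_2(16d/\pi)\rceil,\qquad D_\pi(d)=J\Big\lfloor\sqrt{2d\log(4J/\pi)}\Big\rfloor.\tag{3}$$

For fixed $\pi$, and also for $\pi=1/d$, we have $D_\pi(d)=O(d^{1/2}\log^{3/2}d)$.

**Proposition 3.1.** *Let $D_\pi(d)\le D\le d$. For any phases there are an $f\in\mathcal F_D$ and a set $B_0$ of share at most $\pi/2$ such that*

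$$f(g)=\langle\Theta(g)\rangle\quad\text{whenever } g\notin B_0\text{ and }\langle\Theta(g)\rangle\ge\pi/16.$$

*The function $f-\Theta$ is integer valued. The terms $\alpha_S$ of $f$ are bounded by a constant depending only on $d$ and $\pi$.*

The order $D_\pi(d)$ depends neither on $N$ nor on the precision of the phases. This lets $M$ diverge with a fixed number of covariates and a fixed order of interaction.

## 4 Hardness results

### 4.1 A sample size threshold

A *parity sample* is generated as follows. Draw independent fair bits $s_k(\ell)$ for $k\le d$ and $\ell\le N$. Then observe pairs $(g_i,c_i)$, where the cells $g_i$ are independent and uniform and

$$c_i=\sum_{k=1}^d s_k(g_{ik})+e_i\pmod 2.$$

The $e_i$ are independent Bernoulli variables with mean $\eta=(\log N)^{-2}$. In a *null sample*, the $c_i$ are instead independent fair bits.

**Assumption 1** (Noisy parities). *For fixed $d\ge3$ and $a<d/2$, parity samples and null samples of size at most $N^a$ are indistinguishable in time polynomial in $N$.*

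This is the noisy XOR, or sparse parity, assumption. It goes back to Feige (2002) and Alekhnovich (2003), and versions with still lower noise are used in cryptography (Applebaum et al., 2010). The exponent $d/2$ is supported by lower bounds for broad classes of algorithms (Kothari et al., 2017; Feldman et al., 2018). The usual formulation draws $d$ variables from a single pool. It implies the present one, as a constant share of its equations take one variable from each of $d$ equal blocks.

Define the *matching estimator* as follows. In each cell with at least two observations, take the first two and compute $(y_i-y_j)/(x_i-x_j)$. Report the median of these slopes, in the manner of Theil (1950). This takes polynomial time.

**Theorem 2.** *Fix $0<\pi<1/2$ and integers $d,D$ such that either*

*(a) $D_\pi(d)\le D<d/2$, or*

*(b) $d=3$, $D=1$ and $\pi>1/3$.*

*Fix $a>D$, and let $n=\lfloor N^a\rfloor$ with $N\to\infty$. Then the following hold over $\mathcal P(\pi)$.*

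*(i) LTS with $h=\lceil n/2\rceil$ is bounded.*

*(ii) If $a<d/2$ and Assumption 1 holds, every polynomial time estimator fails at scale $2^{(\log N)^{3/2}/5}$, and hence at scale $n^c$ for every fixed $c$.*

*(iii) If $a>d/2$, the matching estimator is bounded.*

**Corollary 1.** *Suppose Assumption 1. For every $0<\pi<1/2$ and $C\ge1$ there are fixed $d,D$ and sample sizes $n\ge p^C$ for which LTS is bounded over $\mathcal P(\pi)$, while every polynomial time estimator fails at scale $n^c$ for every fixed $c$.*

To see this, take $d$ so large that $D=D_\pi(d)$ satisfies $CD<d/2$, and choose $CD<a<d/2$.

**Example 4.1** (Approximate LTS). Consider the setting of Theorem 2(ii) with $h=\lceil n/2\rceil$. By Theorem 1, an $n^c$-approximate fit has error of order at most $n^{c/2}$. Thus no polynomial time algorithm finds such a fit with probability bounded away from zero over $\mathcal P(\pi)$. This covers every resampling scheme with polynomially many starts and concentration steps.

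### 4.2 Three additive controls

Case (b) of Theorem 2 has three independent factors. If the factors may be dependent and have many levels, the relative gap can be made arbitrarily large.

**Theorem 3.** *Suppose Assumption 1 and fix $0<\rho<1$. There are a constant $\pi^*>0$ and a sequence of random designs with three additive categorical controls for which the following hold. In these designs the number of levels is proportional to the sample size, and the regressor and errors are independent standard normal and independent of the design.*

*(i) For a suitable $h$, LTS is bounded under arbitrary contamination of any fixed share of the responses below $\pi^*$.*

*(ii) For each polynomial time estimator, there are parameters and a contamination of the responses under which $|\hat\beta-\beta|\to\infty$ in probability. With probability tending to one, the share of outliers is at most $\rho\pi^*$.*

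### 4.3 A vanishing share of outliers

Our second assumption concerns learning with errors. Let $d\to\infty$, let $N$ be the smallest prime above $d^6$, and identify the levels with the integers modulo $N$. Draw $s$ uniformly from $\mathbb Z_N^d$.

**Assumption 2** (Learning with errors). *There is a $\kappa\in(1/2,1)$ such that every test running in time $\exp(d^\kappa)$ has vanishing advantage between samples of*

$$\big(g_i,\ \langle g_i's/N+\varepsilon_i/d^5\rangle\big)\qquad\text{and}\qquad(g_i,u_i).$$

*Here the $g_i$ are uniform cells, the $\varepsilon_i$ are standard normal, the $u_i$ are uniform on $[0,1)$, and all are independent.*

Regev (2009) related this problem to worst-case lattice problems by a quantum reduction. The known algorithms for these parameters take time exponential in $d$.

**Theorem 4.** *Suppose Assumption 2 and fix $1/2<\kappa'<\kappa$. Let $\pi=1/d$ and $D=D_\pi(d)$, and suppose $n/p\to\infty$ and $n\le\exp(d^{\kappa'})$. Then LTS with $h=\lfloor(1-2\pi)n\rfloor$ is uniformly consistent over $\mathcal P(\pi)$, while every polynomial time estimator fails at scale $d$.*

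Here $\log p=O(d^{1/2}\log^{5/2}d)$, so $n$ may grow faster than every power of $p$.

The outliers in this result are gross. In the processes used in the proof, each response either satisfies the regression equation or misses it by a non-zero multiple of $d^5$ error standard deviations.

### 4.4 An unconditional bound

A *statistical query estimator* (Kearns, 1998) does not see individual observations. It adaptively chooses functions $\phi(y,x,g)$ with values in $[-1,1]$. For each of them it receives some number within a tolerance $t$ of $E\phi$. This describes iterative methods based on averages of bounded scores, with sampling error treated as an arbitrary perturbation.

**Theorem 5.** *Let $0<\pi<1$, $D_\pi(d)\le D\le d$ and $b>0$. Any statistical query estimator making at most $Q$ queries with tolerance $t>0$ satisfies*

$$\inf P(|\hat\beta-\beta|\le b)\le\frac{8Q}{t^2N^d},$$

*where the infimum is over processes in $\mathcal P(\pi)$ and valid answers to the queries.*

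**Example 4.2** (Binary covariates). Fix $\pi$ and let $N=2$, $D=D_\pi(d)$ and $d\to\infty$. Then $\log p=o(d)$. If $Q$ and $1/t$ are polynomial in $p$, the bound vanishes however fast $b$ grows.

## 5 Conclusion

Categorical controls do not limit the statistical robustness of the slope on an independent normal regressor, provided they use a vanishing share of the degrees of freedom. Under either of our hardness assumptions, they do limit what can be computed. No positive share of outliers is tolerated by a polynomial time estimator across all such models.

Hao and Nielsen (2026) distinguish outliers that concentrate in a few categories from outliers that are evenly spread. For the boundedness of LTS with a continuous regressor of interest, the distinction plays no role. Our outliers are concentrated, which suggests that restrictions of the kind they propose matter for computation even in that case.

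The results are asymptotic, and the constants in case (a) of Theorem 2 are large enough to require thousands of covariates. We have not shown that $1/3$ is the exact threshold in case (b). We also do not know whether one fixed number of factors suffices for every $\pi>0$ when $p=o(n)$.

# Appendix

## A Proofs

Write $|\cdot|$ for the Euclidean norm of a vector and the size of a set.

### A.1 Proof of Theorem 1

Condition on the controls. For $I\subseteq\{1,\dots,n\}$, let $H_I$ be the orthogonal projection onto the vectors that are supported on $I$ and orthogonal to all controls. Its rank $k_I$ is at least $|I|-r$.

*1. A deterministic inequality.* Since $h\le h_\circ$, the criterion at the true parameter is at most $|\varepsilon|^2$. Consider an $A$-approximate fit retaining the set $\hat\zeta$. Let $I=\hat\zeta\cap\zeta_\circ$ and $\Delta=\hat\beta-\beta$. Then $|I|\ge h+h_\circ-n$. Applying $H_I$ to the residuals gives

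$$|H_I(\varepsilon-\Delta x)|\le\sqrt A\,|\varepsilon|.\tag{4}$$

*2. Part (i).* For fixed $I$, the variable $|H_Ix|^2$ is chi-squared with $k_I$ degrees of freedom. Chernoff's bound gives $P(\chi^2_k\le uk)\le(eu)^{k/2}$ for $0<u<1$. Take $u=16^{-1/\tau}/e$. If $k_I\ge\tau n$, then

$$P(|H_Ix|^2\le u\tau n)\le4^{-n}.$$

There are at most $2^n$ sets $I$. So, with probability tending to one, $|H_Ix|^2>u\tau n$ for all these sets, and $|\varepsilon|^2\le2n$. By (4), $|\Delta|\,|H_Ix|\le2\sqrt A|\varepsilon|$. Hence $\Delta^2\le8A/(u\tau)$.

*3. Part (ii).* There are $\exp\{o(n)\}$ sets with $|I|\ge2h-n$, and each has $k_I=n-o(n)$. In an orthonormal basis of the range of $H_I$, the matrix $H_I(x,\varepsilon)$ is $k_I\times2$ with independent standard normal entries. Its smallest singular value is below $\sqrt{k_I}-\sqrt2-v$ with probability at most $e^{-v^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

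Take $v$ to be an arbitrarily small multiple of $\sqrt n$ and use a union bound. With $A=1$, inequality (4) then gives $(1+\Delta^2)\{1-o_p(1)\}\le|\varepsilon|^2/n=1+o_p(1)$. □

### A.2 Proof of Proposition 3.1

*1. Digit sums.* For $j=1,\dots,J$, let $Z_j(g)$ be the sum over $k$ of the $j$th binary digit of $\theta_k(g_k)$. Then

$$0\le\Theta(g)-\sum_{j=1}^J2^{-j}Z_j(g)<d2^{-J}\le\pi/16.$$

Define $F(z)=\lfloor\sum_j2^{-j}z_j\rfloor$ for $z\in\mathbb Z^J$. It follows that

$$\lfloor\Theta(g)\rfloor=F\{Z(g)\}\quad\text{if }\langle\Theta(g)\rangle\ge\pi/16.\tag{5}$$

*2. Concentration.* For a uniform cell, $Z_j$ is a sum of $d$ independent binary variables. Let $w^2=(d/2)\log(4J/\pi)$. Hoeffding's inequality gives

$$P(|Z_j-EZ_j|>w)\le2e^{-2w^2/d}=\pi/(2J).$$

Let $B_0$ be the union of these $J$ events, so its share is at most $\pi/2$. Outside $B_0$, the vector $Z(g)$ lies in the box $\prod_j\{m_j,\dots,m_j+W\}$, where $m_j=\lceil EZ_j-w\rceil$ and $W=\lfloor2w\rfloor$.

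*3. Interpolation.* Let $\nabla^\nu F(m)$ be the mixed forward difference of order $\nu=(\nu_1,\dots,\nu_J)$ at $m$. By Newton's formula, the polynomial

$$G(z)=\sum_{\nu\in\{0,\dots,W\}^J}\nabla^\nu F(m)\prod_{j=1}^J\binom{z_j-m_j}{\nu_j}$$

equals $F$ on the box. It is integer valued on $\mathbb Z^J$ and has total degree at most $JW=D_\pi(d)$.

Each $Z_j$ is a sum of functions of one covariate. Expanding $G\{Z(g)\}$ therefore gives terms involving at most $D$ covariates each. So $f=\Theta-G(Z)$ lies in $\mathcal F_D$, and (5) gives the required identity.

Given $d$ and $\pi$, the corner $m$ has finitely many possible values, and hence so does $G$. The digits and phases are bounded by one. This bounds the terms of $f$. □

### A.3 The reduction

A *table* is a function $\Phi$ from the cells to $[0,1)$. For $\gamma>0$, call it *$(\pi,\gamma)$-regular* if there are an $f\in\mathcal F_D$ and a set $B$ of share at most $\pi$ such that

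$$\Phi(g)=f(g)\in[\gamma,1-\gamma]\quad\text{for all }g\notin B.$$

Given a regular table, a scale $M$ and a slope $\beta$, the *wrapped process* is the element of $\mathcal P(\pi)$ with control function $Mf$, outlying cells $B$, and

$$\psi(g,x,\varepsilon)=M\langle\Phi(g)+(\beta x+\varepsilon)/M\rangle.$$

In this process,

$$y_i=\psi(g_i,x_i,\varepsilon_i)\quad\text{whenever }|\beta x_i+\varepsilon_i|<\gamma M,\tag{6}$$

whether or not $g_i\in B$.

**Lemma A.1.** *Let $D_\pi(d)\le D\le d$ and $\gamma=\pi/16$. Let the phases and the table $\Phi$ be random. Let $B_1$ be the set of cells where $\Phi\ne\langle\Theta\rangle$ or $\langle\Theta\rangle\notin[\gamma,1-\gamma]$. If $B_1$ has expected share at most $\pi/4$, then with probability at least $1/2$ the table is $(\pi,\gamma)$-regular, with $f$ as in Proposition 3.1.*

*Proof.* By Markov's inequality, $B_1$ has share at most $\pi/2$ with probability at least $1/2$. Take $B=B_0\cup B_1$. □

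**Lemma A.2.** *Let $\Phi$ be a random table, independent of the $g_i$ and $\varepsilon_i$. Let $M$ and $b\to\infty$ be computable in time polynomial in $n$. Suppose that*

*(i) for large $n$, the table is $(\pi,\gamma)$-regular on an event of probability at least $1/2$;*

*(ii) the sample $(g_i,\langle\Phi(g_i)+\varepsilon_i/M\rangle)_{i\le n}$ is indistinguishable from $(g_i,u_i)_{i\le n}$, where the $u_i$ are independent uniform variables on $[0,1)$;*

*(iii) $\gamma M\ge(1+b^2)\log n$ for large $n$.*

*Then for each polynomial time estimator there are wrapped processes with $|\beta|\le b^2$ along which $P(|\hat\beta-\beta|\le b)\to0$.*

*Proof. 1. A test.* Given a sample $(g_i,v_i)_{i\le n}$, draw $\beta$ uniformly from $[-b^2,b^2]$ and draw independent standard normal $x_i$. Set

$$y_i=M\langle v_i+\beta x_i/M\rangle.$$

Compute $\hat\beta$ from $(y_i,x_i,g_i)_{i\le n}$ and accept if $|\hat\beta-\beta|\le b$.

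*2. The uniform case.* If $v_i=u_i$, the $y_i$ are independent and uniform on $[0,M)$, conditionally on $\beta$ and all covariates. Thus $\hat\beta$ is independent of $\beta$, and the test accepts with probability at most $1/b\to0$.

*3. The other case.* Now let $v_i=\langle\Phi(g_i)+\varepsilon_i/M\rangle$. By (ii) and step 2, the acceptance probability again tends to zero.

With probability tending to one, all $|x_i|$ and $|\varepsilon_i|$ are below $\log n$. On that event, (iii) and (6) show that the constructed data coincide with data from the wrapped process, provided $\Phi$ is regular. Condition on $(\Phi,\beta)$ and use (i). The acceptance probability is then at least

$$\tfrac12\inf P(|\hat\beta-\beta|\le b)-o(1),$$

where the infimum is over the wrapped processes arising on the event in (i). Hence this infimum tends to zero. □

### A.4 Proof of Theorem 2

We first construct a table from parities. Let $L=\lceil(\log N)^{3/2}\rceil$ and $M=2^{L/2}$. For $j=0,\dots,L-1$, draw fair bits $s_{jk}(\ell)$, and draw a Bernoulli variable $e_j(g)$ with mean $\eta$ for every cell. All draws are independent. With sums taken in the integers, define

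$$T_j(g)=e_j(g)+\sum_{k=1}^ds_{jk}(g_k),\qquad\Phi(g)=\Big\langle2^{-L}\sum_{j=0}^{L-1}2^jT_j(g)\Big\rangle.\tag{7}$$

The associated phases $\theta_k(\ell)=2^{-L}\sum_j2^js_{jk}(\ell)$ are independent and uniform on the grid $2^{-L}\mathbb Z\cap[0,1)$. We have $\Phi(g)=\langle\Theta(g)\rangle$ unless some $e_j(g)=1$. That event has probability at most $L\eta\to0$.

**Lemma A.3.** *Suppose Assumption 1 and let $n=\lfloor N^a\rfloor$ with $0<a<d/2$. Then the table (7) satisfies condition (ii) of Lemma A.2.*

*Proof. 1. Repeated cells.* Two observations share a cell with probability at most $n^2/N^d\to0$. We may therefore replace $e_j(g_i)$ by variables drawn independently for each observation. Write $T_{ji}$ for the resulting version of $T_j(g_i)$.

*2. One digit at a time.* For $m=0,\dots,L$, let $\mathcal H_m$ be the law of the sample

$$\Big(g_i,\ \sum_{j<m}2^jT_{ji}+2^mU_i\bmod2^L\Big)_{i\le n},$$

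where the $U_i$ are independent and uniform modulo $2^L$. Under $\mathcal H_0$ the second coordinates are independent and uniform. Under $\mathcal H_L$ they are $2^L\Phi(g_i)$, with the change made in step 1.

Suppose a polynomial time test has advantage at least $\delta>0$ between $\mathcal H_0$ and $\mathcal H_L$ for infinitely many $N$. Given a sample $(g_i,c_i)_{i\le n}$, draw $m$ uniformly from $\{0,\dots,L-1\}$. Generate $T_{ji}$ for $j<m$ from fresh bits and noise, and apply the test to

$$\Big(g_i,\ \sum_{j<m}2^jT_{ji}+2^mc_i+2^{m+1}U_i\bmod2^L\Big)_{i\le n}.$$

For a null sample, this has law $\mathcal H_m$. For a parity sample, we can write $c_i=T_{mi}-2\lfloor T_{mi}/2\rfloor$. The variables $U_i-\lfloor T_{mi}/2\rfloor$ are again uniform modulo $2^L$ and independent of the other terms, so the law is $\mathcal H_{m+1}$.

The differences in acceptance probabilities telescope when we average over $m$. The new test thus has advantage at least $\delta/L$ between parity and null samples.

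*3. Amplification.* Take a sample of size $nL^3$. For large $N$ this is at most $N^{a'}$ for a fixed $a'<d/2$. Split it into $L^3$ batches. For each batch, draw fresh fair bits $s'_k(\ell)$ and add $\sum_ks'_k(g_{ik})$ to $c_i$ modulo 2. The batches are now independent parity samples or independent null samples.

Compute the acceptance frequency of the test from step 2 over these batches, and over $L^3$ simulated null batches. Accept if the two frequencies differ by more than $\delta/(2L)$. By Chebyshev's inequality, both error probabilities are $O(\delta^{-2}L^{-1})$ along the subsequence. This contradicts Assumption 1. Hence $\mathcal H_0$ and $\mathcal H_L$ are indistinguishable.

*4. Smoothing.* Dividing by $2^L$, adding $\varepsilon_i/M$ and taking fractional parts preserves indistinguishability. It remains to consider the image of $\mathcal H_0$.

Let $V$ be uniform on the grid and let $V'$ be independent and uniform on $[0,2^{-L})$. Then $\langle V+V'+\varepsilon/M\rangle$ is exactly uniform. Omitting $V'$ shifts a standard normal variable by at most $M2^{-L}$, which changes its law by at most that amount in total variation. Over the whole sample, the change is at most $n2^{-L/2}\to0$. □

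*Proof of Theorem 2(i).* We have $p=KN^D=o(n)$. Fix $\pi<\pi'<1/2$. With probability tending to one, uniformly over the class, at least $(1-\pi')n$ observations lie outside $B$. Apply Theorem 1(i) with $0<\tau<1/2-\pi'$. □

*Proof of Theorem 2(ii).* Apply Lemma A.2 to the table (7) with $b=2^{L/5}$. Condition (ii) is Lemma A.3. Condition (iii) holds for any fixed $\gamma>0$, since $b^2=2^{2L/5}$ and $M=2^{L/2}$. We check condition (i).

In case (a), let $\gamma=\pi/16$. Each $\langle\Theta(g)\rangle$ is uniform on the grid. The set $B_1$ in Lemma A.1 thus has expected share at most $L\eta+2\gamma+2^{-L}$. This is below $\pi/4$ for large $N$.

In case (b), let $\gamma=(\pi-1/3)/2$ and $f=\Theta-1$. Let $B$ consist of the cells where $\Theta\notin[1+\gamma,2-\gamma]$ or some $e_j(g)=1$. Cells of the second kind have share $o_p(1)$.

A sum of three independent uniform variables has density at most $3/4$ and lies in $[1,2]$ with probability $2/3$. So the expected share of cells of the first kind is at most $1/3+3\gamma/2+o(1)$. Its variance is at most $3/N$, since cells that differ in every covariate have independent values of $\Theta$. As $1/3+3\gamma/2<\pi$, the table is regular with probability tending to one.

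Lemma A.2 now shows failure at scale $b\ge2^{(\log N)^{3/2}/5}$. □

*Proof of Theorem 2(iii).* Let $m$ be the number of cells with at least two observations. Since $N^d\to\infty$ and $n^2/N^d\to\infty$, we have $m\to\infty$ in probability, as in the birthday problem. By symmetry, given $m$, these cells form a uniformly random set of size $m$. So at most a fraction $\pi+o_p(1)$ of them lie in $B$, uniformly in $B$.

In the other cells, the slopes minus $\beta$ equal $(\varepsilon_i-\varepsilon_j)/(x_i-x_j)$. Given the cells, these are independent standard Cauchy variables. Choose $b$ with $(1-\pi)P(|\mathrm{Cauchy}|\le b)>1/2$. With probability tending to one, more than half of the slopes lie within $b$ of $\beta$. Their median then does so too. □

### A.5 Proof of Theorem 3

Let $\pi=\rho/4$. Fix $d$ with $D=D_\pi(d)<d/2$, fix $D<a<d/2$, and let $n=\lfloor N^a\rfloor$. List the subsets of size $D$ as $S_1,\dots,S_K$, so that $f(g)=\sum_k\alpha_k(g_{S_k})$. If necessary, repeat one subset with a zero term to make $K$ even. Put $\pi^*=1/(2K)$.

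*1. The design.* Draw $n$ uniform cells $g_i$. For each $i$, form a block of $K$ rows indexed by $k=1,\dots,K$. In row $(i,k)$, the first factor has level $(k,g_{i,S_k})$. The row also has the auxiliary levels $(i,k-1)$ and $(i,k)$, where the second index is taken modulo $K$. Auxiliary levels with an even index make up the second factor, and those with an odd index make up the third. Let $\tilde W$ be the matrix of dummies.

Define the unit vector $u=K^{-1/2}((-1)^k)_{k\le K}$. Within a block, the auxiliary effects generate the vectors $(t_{k-1}+t_k)_{k\le K}$. These form the orthogonal complement of $u$. Hence $\tilde W$ has rank at most $(K-1)n+KN^D$.

*2. Part (i).* Take $h=Kn-\lceil n/2\rceil$. If the share of outliers is at most $\pi'<\pi^*$, then $h\le h_\circ$ and

$$h+h_\circ-Kn-\operatorname{rank}(\tilde W)\ge(1/2-K\pi')n-o(n).$$

Theorem 1(i) applies with sample size $Kn$.

*3. Transferring an estimator.* Let $\tilde\beta$ be a polynomial time estimator for the three-factor model. We build an estimator $\hat\beta$ for model (1), using the value of $M$ from Section A.4.

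Given $(y_i,x_i,g_i)$, let block $i$ have regressors $\tilde x_i=x_iu+\xi_i$ and responses $\tilde y_i=y_iu$. Here the $\xi_i$ are independent standard normal vectors on the orthogonal complement of $u$. Draw $\alpha^*\sim N(0,M^6I)$ independently. Let $\hat\beta$ be the value of $\tilde\beta$ on the data $(\tilde y+\tilde W\alpha^*,\tilde x,\tilde W)$.

By the proof of Theorem 2(ii), there are wrapped processes along which $P(|\hat\beta-\beta|\le b)\to0$, where $b\to\infty$. In these processes the slope, the outlying responses and the terms $\alpha_k$ of the control function $f$ are all $O(M)$. The last bound is from Proposition 3.1.

*4. Identifying the model.* Let $\tilde\varepsilon_i=\varepsilon_iu+\xi_i^\dagger$, with $\xi_i^\dagger$ an independent copy of $\xi_i$. All entries of $\tilde x$ and $\tilde\varepsilon$ are independent standard normal, and they are independent of the design.

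Define $\mu_i=(\sqrt K(-1)^k\alpha_k(g_{i,S_k}))_{k\le K}$. This is a vector of first-factor effects with $u'\mu_i=f(g_i)$. Let $o_i\in\mathbb R^K$ have last entry $\sqrt K\{y_i-\beta x_i-f(g_i)-\varepsilon_i\}$ and zeros elsewhere. Then

$$u'(\tilde y_i-\beta\tilde x_i-\mu_i-\tilde\varepsilon_i-o_i)=0.$$

The vector in parentheses is therefore generated by auxiliary effects. Stacking the blocks gives

$$\tilde y=\beta\tilde x+\tilde W\alpha^\dagger+\tilde\varepsilon+o$$

for a random vector $\alpha^\dagger$. It has polynomially many entries, all of order $M\log n$ with probability tending to one. As $M$ exceeds every power of $n$, we have $|\alpha^\dagger|\le M^2$ with probability tending to one.

On that event, given all variables other than $\alpha^*$, the laws of $\alpha^\dagger+\alpha^*$ and $\alpha^*$ differ by at most $1/M$ in total variation. Thus $P(|\tilde\beta-\beta|\le b)\to0$ also when the responses are $\beta\tilde x+\tilde W\alpha^*+\tilde\varepsilon+o$. In this model $\alpha^*$ is independent of all other variables. By averaging, the conclusion holds for some deterministic sequence of values of $\alpha^*$.

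Finally, $o_i=0$ unless $g_i\in B$. With probability tending to one, $o$ has at most $2\pi n$ non-zero entries. Their share is at most $2\pi/K=\rho\pi^*$. □

### A.6 Proof of Theorem 4

Since $n\ge p\ge d^6$ eventually, we have $\pi n\to\infty$. Chebyshev's inequality shows that at most $2\pi n$ observations lie in $B$, with probability tending to one uniformly over the class. Theorem 1(ii) gives consistency of LTS.

For the lower bound, apply Lemma A.2 with

$$\theta_k(\ell)=\langle\ell s_k/N\rangle,\qquad\Phi=\langle\Theta\rangle,\qquad M=d^5,\qquad b=d,\qquad\gamma=1/(16d).$$

As $N$ is prime, $g's$ is uniform modulo $N$ for every $g\ne0$. The set $B_1$ in Lemma A.1 therefore has expected share at most $2\gamma+N^{-1}+N^{-d}$. This is below $\pi/4$ for large $d$, which gives condition (i).

Any polynomial in $n$ is eventually below $\exp(d^\kappa)$, so Assumption 2 gives condition (ii). Condition (iii) holds because $\gamma M=d^4/16$ and $\log n\le d$. □

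The remark on gross outliers in Section 4.3 follows since $f-\Theta$ is integer valued.

### A.7 Proof of Theorem 5

We use the second moment argument for statistical queries of Blum et al. (1994).

*1. A random process.* Draw the phases independently and uniformly from $[0,1)$, and let $\Phi=\langle\Theta\rangle$ and $\gamma=\pi/16$. The values $\Phi(g)$ are uniform. They are pairwise independent, since each of two distinct cells involves a phase that the other does not. By Lemma A.1, the table is regular on an event of probability at least $1/2$.

Fix $\delta>0$ and draw $\beta$ independently and uniformly from $[-b/\delta,b/\delta]$. Choose $M$ so large that $P(|\beta x+\varepsilon|\ge\gamma M)\le t/4$ for every $\beta$ in this interval. Let $E^*$ denote expectation under (2), given the phases and the slope. By (6), for a regular table, $E^*\phi$ is within $t/2$ of the expectation of $\phi$ under the wrapped process.

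*2. A single query.* Let $E^0$ denote expectation when $y$ is uniform on $[0,M)$ and independent of $(x,g)$. For a fixed query $\phi$ and slope $\beta$,

$$E^*\phi=N^{-d}\sum_g\phi_g\{\Phi(g)\},\qquad\phi_g(v)=E\,\phi\big(M\langle v+(\beta x+\varepsilon)/M\rangle,x,g\big).$$

Over the phases, this has mean $E^0\phi$. It has variance at most $N^{-d}$, by pairwise independence. Thus $|E^*\phi-E^0\phi|>t/2$ with probability at most $4/(t^2N^d)$.

*3. All queries.* Answer each query by $E^0\phi$ when that is valid, and by the true expectation otherwise.

Compare this with a run that has the same internal randomness and always receives $E^0\phi$. The queries and output of that run are independent of the phases and the slope. Its output is therefore within $b$ of $\beta$ with probability at most $\delta$. By steps 1 and 2, the probability that the table is regular and the two runs differ is at most $4Q/(t^2N^d)$. It follows that

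$$\tfrac12\inf P(|\hat\beta-\beta|\le b)\le\delta+4Q/(t^2N^d).$$

Let $\delta\to0$. □
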